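# On the length and the last iterate of proximal algorithms of Khobotov type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porta and Loris proved that the proximal extragradient method with Khobotov's steplength test converges on convex composite problems, provided the steplengths stay between two positive constants. We show that the test alone forces the iterates to have finite length. The length is at most the initial distance to the solution set times a constant that depends only on the dimension and on the parameter $\rho<1$ of the test. No bound on the steplengths, no Lipschitz continuity and no Kurdyka–Łojasiewicz inequality is needed, and the limit is a minimizer whenever the steplengths are not summable. Finite length persists under summable errors in the proximal operators and fails for $\rho=1$. Under the original hypotheses we also prove that the objective error and the subgradient norm at the last iterate are $o(1/n)$, with dimension-free $O(1/n)$ bounds.

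*Keywords:* proximal algorithms, extragradient method, steplength selection, finite length, last-iterate rate

*2020 MSC:* 65K10, 90C25, 52A41

## 1. Introduction

The subject of this paper is the composite problem

$$\min_{x\in\mathbb R^N} F(x)\equiv f(x)+g(x), \tag{1}$$

in which $f:\mathbb R^N\to\mathbb R$ is convex and continuously differentiable, and $g$ is proper, convex and lower semi-continuous. We assume that the set $S$ of minimizers is not empty. We write $F_*$ for the minimum and $D=\operatorname{dist}(x_0,S)$, where $x_0$ is the starting point.

Porta and Loris [1] studied the following proximal form of Korpelevich's extragradient method [2]:

$$\begin{cases}\bar x_n=\operatorname{prox}_{\alpha_n g}(x_n-\alpha_n\nabla f(x_n))\\ x_{n+1}=\operatorname{prox}_{\alpha_n g}(x_n-\alpha_n\nabla f(\bar x_n)).\end{cases} \tag{2}$$

The steplengths $\alpha_n>0$ must pass the test of Khobotov [3],

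$$\alpha_n\|\nabla f(x_n)-\nabla f(\bar x_n)\|\le\rho\,\|x_n-\bar x_n\|, \tag{3}$$

for a fixed $\rho\in(0,1)$. Their main result [1, Theorem 1] states that $\{x_n\}$ converges to a minimizer if, in addition,

$$0<\alpha_{\min}\le\alpha_n\le\alpha_{\max}. \tag{4}$$

When $\nabla f$ is Lipschitz continuous, summable errors in the proximal operators are allowed [1, Theorem 2]. The proofs give square-summable steps, and no rate is stated.

Later refinements use stronger assumptions. For an $L$-Lipschitz gradient and steplengths in a compact subset of $(0,1/L)$, Nguyen, Pauwels, Richard and Suter [4] proved that $\sum_n\|x_{n+1}-x_n\|<\infty$ under the Kurdyka–Łojasiewicz inequality. They also obtained an $O(1/n)$ objective error, which for (2) requires $\alpha_n\le 1/(2L)$. In the wider setting of monotone variational inequalities, the residual at the last iterate is $O(n^{-1/2})$ [5], and in fact $o(n^{-1/2})$ [6], for a Lipschitz operator and a constant steplength. Shen and Kılınç-Karzan [7] obtained $o(n^{-1/2})$ with adaptive steplengths for locally Lipschitz operators, by controlling a second difference quotient between $\bar x_n$ and $x_{n+1}$. For convex minimization, the analysis of relative-error proximal methods by Monteiro and Svaiter [8] gives $O(1/n)$ bounds for the best of the first $n$ residuals.

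Finite length without the Kurdyka–Łojasiewicz inequality is known for the exact proximal point method [9] and for gradient and proximal gradient methods with short steps [10, 11]. These methods decrease the objective, and this is used to show that their iterates are *self-contracted*. Such sequences have bounded length, by an argument that goes back to Manselli and Pucci [12]. Iteration (2)–(3), however, can increase the objective by an arbitrary amount (Example 1). The known length bounds for relaxed self-contractedness require a small relaxation parameter, below $1/N$ in [13] (see also [14]).

We prove a length bound for a different relaxation, valid in the whole range of its parameter and in the presence of additive errors. It shows that (3) alone implies

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le C(N,\rho)\,D$$

for every $\rho<1$, every problem (1) and every choice of steplengths (Theorem 1). The limit is a minimizer as soon as $\sum_n\alpha_n=\infty$. The inexact result of [1] is strengthened in the same way (Theorem 2).

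Secondly, under exactly the hypotheses of [1, Theorem 1], we prove

$$F(\bar x_n)-F_*=o(1/n),\qquad \operatorname{dist}(0,\partial F(\bar x_n))=o(1/n),$$

with explicit $O(1/n)$ bounds that do not involve $N$ (Theorem 3). Finally, we give examples that mark the limits of these statements.

## 2. Mathematical tools

We first collect the standard facts that we need, and then state the geometric result behind the length bound.

### 2.1. Proximal operators

For a proper, convex, lower semi-continuous function $h$, the point $\operatorname{prox}_h(x)$ is the minimizer of $h+\frac12\|\cdot-x\|^2$. One has $p=\operatorname{prox}_h(x)$ if and only if $x-p\in\partial h(p)$. The map $\operatorname{prox}_h$ is non-expansive and the graph of $\partial h$ is closed. Moreover $\partial F=\nabla f+\partial g$, and every $\hat x\in S$ satisfies $\hat x=\operatorname{prox}_{\alpha g}(\hat x-\alpha\nabla f(\hat x))$ for all $\alpha>0$. Proofs can be found in [15].

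**Lemma 1** ([1, Lemma 4])**.** *If $x^+=\operatorname{prox}_h(x+w)$, then for all $u$*

$$\|x^+-u\|^2\le\|x-u\|^2-\|x^+-x\|^2+2\langle x^+-u,w\rangle+2h(u)-2h(x^+).$$

*Proof.* Expand the inequality $h(u)\ge h(x^+)+\langle x+w-x^+,u-x^+\rangle$. □

The *Moreau envelope* of $F$ with parameter $\mu>0$ is

$$F_\mu(x)=\min_u\Big\{F(u)+\frac1{2\mu}\|x-u\|^2\Big\}.$$

The minimum is attained at $\operatorname{prox}_{\mu F}(x)$, and $F_\mu\ge F_*$.

### 2.2. Contracted sequences

Given tolerances $\varepsilon_i\ge0$, we write $E(t,s)=\sum_{i=t}^{s-1}\varepsilon_i$.

**Definition 1.** Let $\sigma\in[0,1)$. A sequence $x_0,\dots,x_m$ in $\mathbb R^N$ is *$(\sigma,\varepsilon)$-contracted* if for all $0\le t<s\le m$ there is a point $q\in\mathbb R^N$, called a *pivot* for $(t,s)$, such that

$$\|x_{i+1}-q\|\le\|x_i-q\|+\varepsilon_i\qquad(t\le i<s), \tag{5}$$

$$\|x_s-q\|\le\sigma\|x_t-q\|+E(t,s). \tag{6}$$

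**Proposition 1.** *Every $(\sigma,\varepsilon)$-contracted sequence in $\mathbb R^N$ satisfies*

$$\sum_{i=0}^{m-1}\|x_{i+1}-x_i\|\le K(N,\sigma)\big(\|x_m-x_0\|+E(0,m)\big),\qquad K(N,\sigma)=2\Big(\frac{18}{1-\sigma}\Big)^{12N^3}.$$

The proof is in Appendix A. For $\sigma=0$ and $\varepsilon=0$ the pivot must be $x_s$, and Definition 1 describes the self-contracted sequences. That special case, with a better constant, is [9, Theorem 3.3].

## 3. Khobotov-type algorithms

Along with (2) we consider its inexact version, as in [1]:

$$\begin{cases}\bar x_n=y_n+e_n,& y_n=\operatorname{prox}_{\alpha_n g}(x_n-\alpha_n\nabla f(x_n))\\ x_{n+1}=z_n+e_n',& z_n=\operatorname{prox}_{\alpha_n g}(x_n-\alpha_n\nabla f(\bar x_n)).\end{cases} \tag{7}$$

The test (3) always refers to the computed points $x_n$ and $\bar x_n$. We set

$$B_n=f(y_n)-f(\bar x_n)-\langle\nabla f(\bar x_n),y_n-\bar x_n\rangle\ge0.$$

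Without errors, the next estimate is the usual extragradient inequality (compare [16]). We will use it at points $u$ that are not minimizers.

**Lemma 2.** *If (7) and (3) hold, then for all $u\in\operatorname{dom}F$*

$$2\alpha_n\big(F(y_n)-F(u)\big)\le\|x_n-u\|^2-\|z_n-u\|^2-\|x_n-y_n\|^2+\rho^2\|x_n-\bar x_n\|^2+2\alpha_nB_n.$$

*Proof.* We omit the index $n$. Two applications of Lemma 1 give

$$\begin{aligned}\|z-u\|^2&\le\|x-u\|^2-\|z-x\|^2-2\alpha\langle\nabla f(\bar x),z-u\rangle+2\alpha\big(g(u)-g(z)\big),\\ \|y-z\|^2&\le\|x-z\|^2-\|y-x\|^2-2\alpha\langle\nabla f(x),y-z\rangle+2\alpha\big(g(z)-g(y)\big).\end{aligned}$$

Their sum can be written as

$$\begin{aligned}2\alpha\big[\langle\nabla f(\bar x),y-u\rangle+g(y)-g(u)\big]\le{}&\|x-u\|^2-\|z-u\|^2-\|x-y\|^2\\&+2\alpha\langle\nabla f(\bar x)-\nabla f(x),y-z\rangle-\|y-z\|^2.\end{aligned}$$

The last line is at most $\alpha^2\|\nabla f(\bar x)-\nabla f(x)\|^2\le\rho^2\|x-\bar x\|^2$. On the left, convexity gives

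$$\langle\nabla f(\bar x),y-u\rangle\ge f(\bar x)-f(u)+\langle\nabla f(\bar x),y-\bar x\rangle=f(y)-f(u)-B.\qquad\square$$

For the exact iteration (2), with $r_n=\|x_n-\bar x_n\|$, Lemma 2 reads

$$2\alpha_n\big(F(\bar x_n)-F(u)\big)+(1-\rho^2)r_n^2\le\|x_n-u\|^2-\|x_{n+1}-u\|^2. \tag{8}$$

The exact iteration also provides a subgradient:

$$v_n=\frac{x_n-\bar x_n}{\alpha_n}-\nabla f(x_n)+\nabla f(\bar x_n)\in\partial F(\bar x_n),\qquad\alpha_n\|v_n\|\le(1+\rho)r_n. \tag{9}$$

### 3.1. Finite length for arbitrary steplengths

The link with Section 2.2 is that, in any range of iterations, the intermediate point with the lowest objective value is a pivot.

**Lemma 3.** *Let $\sigma\in[0,1)$, $\alpha_n>0$, $\delta_n\ge0$ and $\Delta=\sum_n\delta_n<\infty$. Suppose that points $x_n,z_n\in\mathbb R^N$ and $y_n\in\operatorname{dom}F$ satisfy $\|x_{n+1}-z_n\|\le\delta_n$ and*

$$2\alpha_n\big(F(y_n)-F(u)\big)\le\|x_n-u\|^2-\|z_n-u\|^2-(1-\sigma^2)\|x_n-y_n\|^2+\delta_n^2 \tag{10}$$

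*for all $n$ and all $u\in\operatorname{dom}F$. Then, with $K=K(N,\sigma)$,*

$$\sum_n\|x_{n+1}-x_n\|\le2K(D+2\Delta),\qquad\sum_n\|x_n-y_n\|\le\frac{2K(D+2\Delta)+2\Delta}{1-\sigma}.$$

*In particular $\{x_n\}$ and $\{y_n\}$ have a common limit. It belongs to $S$ if $\sum_n\alpha_n=\infty$.*

*Proof.* Set $\varepsilon_n=2\delta_n$. If $F(u)\le F(y_n)$, then (10) gives $\|z_n-u\|^2\le\|x_n-u\|^2+\delta_n^2$. Therefore

$$\|x_{n+1}-u\|\le\|x_n-u\|+\varepsilon_n\qquad\text{whenever }F(u)\le F(y_n). \tag{11}$$

For $u=y_n$, (10) gives $\|z_n-y_n\|^2\le\sigma^2\|x_n-y_n\|^2+\delta_n^2$, so

$$\|x_{n+1}-y_n\|\le\sigma\|x_n-y_n\|+\varepsilon_n. \tag{12}$$

Let $t<s$. Choose $j\in\{t,\dots,s-1\}$ with $F(y_j)$ minimal and put $q=y_j$. Then (5) follows from (11). Using (12) at step $j$ and (11) at the other steps, we find

$$\|x_s-q\|\le\|x_{j+1}-q\|+E(j+1,s)\le\sigma\|x_j-q\|+E(j,s)\le\sigma\|x_t-q\|+E(t,s).$$

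Thus $x_0,\dots,x_m$ is $(\sigma,\varepsilon)$-contracted for every $m$.

Let $\hat x\in S$ satisfy $\|x_0-\hat x\|=D$. By (11), $\|x_m-\hat x\|\le D+2\Delta$. Hence $\|x_m-x_0\|+E(0,m)\le2D+4\Delta$, and Proposition 1 gives the first bound. The second follows from it, because (12) implies

$$(1-\sigma)\|x_n-y_n\|\le\|x_{n+1}-x_n\|+\varepsilon_n.$$

Finally, $\|z_n-\hat x\|^2\ge\|x_{n+1}-\hat x\|^2-2\delta_n(D+2\Delta)$. Summing (10) with $u=\hat x$ therefore shows that $\sum_n\alpha_n(F(y_n)-F_*)<\infty$. If $\sum_n\alpha_n=\infty$, then $\liminf F(y_n)=F_*$, and the limit lies in $S$ by lower semi-continuity. □

We can now state the main theorem.

**Theorem 1.** *Let $\{x_n\}$ be generated by (2) with any positive steplengths that satisfy (3). Then*

$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le2K(N,\rho)\,D,\qquad\sum_{n=0}^\infty\alpha_n\|v_n\|\le\frac{4K(N,\rho)}{1-\rho}\,D.$$

*The sequences $\{x_n\}$ and $\{\bar x_n\}$ converge to the same point. If $\sum_n\alpha_n=\infty$, this point is a minimizer of problem (1).*

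*Proof.* By (8), Lemma 3 applies with $\sigma=\rho$, $y_n=\bar x_n$, $z_n=x_{n+1}$ and $\delta_n=0$. The bound on the subgradients then follows from (9). □

The same conclusion holds when the proximal operators are only approximated.

**Theorem 2.** *Let $\{x_n\}$ be generated by (7) with positive steplengths that satisfy (3), and assume that*

$$\Delta=\sum_{n=0}^\infty\Big(\|e_n'\|+\frac{\|e_n\|}{\sqrt{1-\rho}}+\sqrt{2\alpha_nB_n}\Big)<\infty. \tag{13}$$

*Then $\sum_n\|x_{n+1}-x_n\|\le2K(N,\sqrt\rho)\,(D+2\Delta)$. If $\sum_n\alpha_n=\infty$, the limit is a minimizer of problem (1).*

*Condition (13) holds, in particular, when $\nabla f$ is Lipschitz continuous, $\alpha_n\le\alpha_{\max}$ and $\sum_n(\|e_n\|+\|e_n'\|)<\infty$.*

*Proof.* By convexity of the square,

$$\rho^2\|x_n-\bar x_n\|^2\le\rho^2\Big(\frac{\|x_n-y_n\|^2}{\rho}+\frac{\|e_n\|^2}{1-\rho}\Big)\le\rho\|x_n-y_n\|^2+\frac{\|e_n\|^2}{1-\rho}.$$

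Hence Lemma 2 gives (10) with $\sigma=\sqrt\rho$ and with $\delta_n$ equal to the $n$-th term of (13), and Lemma 3 applies. If $\nabla f$ is $L$-Lipschitz, then $2B_n\le L\|e_n\|^2$, which proves the last statement. □

The hypotheses of [1, Theorem 2] are thus covered, and they already imply finite length.

### 3.2. Rates for the last iterate

We return to the exact iteration (2)–(3) and assume $\alpha_n\le\alpha_{\max}$. Since the objective need not decrease, we follow its Moreau envelope instead. This device is borrowed from the analysis of subgradient methods by Davis and Drusvyatskiy [17]. Set

$$c=\frac{1-\rho^2}2,\qquad\mu=\frac{\alpha_{\max}}c,\qquad h_n=F_\mu(x_n),\qquad p_n=\operatorname{prox}_{\mu F}(x_n),\qquad\pi_n=\|x_n-p_n\|,$$

so that $F(p_n)=h_n-\pi_n^2/(2\mu)$. Because $h_n\le F(\bar x_n)+r_n^2/(2\mu)$ and $\alpha_n/\mu\le c$, inequality (8) implies

$$2\alpha_n\big(h_n-F(u)\big)+c\,r_n^2\le\|x_n-u\|^2-\|x_{n+1}-u\|^2. \tag{14}$$

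Along a subgradient flow, the objective is a convex function of time [18]. Inequality (16) below is a discrete substitute for this fact.

**Lemma 4.** *For all $n$,*

$$h_n-h_{n+1}\ge\frac{c}{2\mu}\,r_n^2. \tag{15}$$

*Moreover, for all $t<s$,*

$$2\sum_{k=t}^{s-1}\alpha_k(h_k-h_s)\le\Big(\mu+\sum_{k=t}^{s-1}\alpha_k\Big)(h_t-h_s). \tag{16}$$

*Proof.* With $u=p_n$, (14) gives $\|x_{n+1}-p_n\|^2\le\pi_n^2-c\,r_n^2$. Inserting this in $h_{n+1}\le F(p_n)+\|x_{n+1}-p_n\|^2/(2\mu)$ proves (15).

Write

$$T=\sum_{k=t}^{s-1}\alpha_k,\qquad Q=\sum_{k=t}^{s-1}\alpha_k(h_k-h_s),\qquad H=h_t-h_s,\qquad\ell=\|x_t-x_s\|.$$

By (15), $0\le Q\le TH$, which proves (16) if $T\le\mu$. Let $T>\mu$. We sum (14) from $t$ to $s-1$, first with $u=p_s$ and then with $u=p_t$:

$$\begin{aligned}2Q+\frac T\mu\pi_s^2&\le\|x_t-p_s\|^2-\pi_s^2\le\ell^2+2\ell\pi_s,\\ 2Q-2TH+\frac T\mu\pi_t^2&\le\pi_t^2-\|x_s-p_t\|^2\le-\ell^2+2\ell\pi_t.\end{aligned}$$

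Since $2\ell\pi-T\pi^2/\mu\le\mu\ell^2/T$ for every real number $\pi$, we obtain

$$2Q\le\frac{T+\mu}T\,\ell^2,\qquad2Q-2TH\le-\frac{T-\mu}T\,\ell^2.$$

Multiply the first inequality by $T-\mu$ and the second by $T+\mu$, and add. The result is $4TQ\le2T(T+\mu)H$, which is (16). □

**Theorem 3.** *Let $\{x_n\}$ be generated by (2), with steplengths that satisfy (3) and $0<\alpha_n\le\alpha_{\max}$. Put $A_n=\sum_{k=0}^n\alpha_k$ and $\kappa_n=\alpha_{\max}/\alpha_n$. Then, for every $n\ge0$,*

$$F(\bar x_n)-F_*\le\frac{\kappa_n}{1-\rho^2}\,\frac{D^2}{A_n},\qquad\|v_n\|\le\frac{6\,\kappa_n^{3/2}}{(1-\rho)^2}\,\frac D{A_n}. \tag{17}$$

*If (4) holds, then $F(\bar x_n)-F_*=o(1/n)$ and $\|v_n\|=o(1/n)$.*

*Proof.* Summing (14) at the minimizer nearest to $x_0$ gives

$$\sum_{k=0}^n\alpha_k(h_k-F_*)\le D^2/2. \tag{18}$$

As $\{h_k\}$ is non-increasing, $h_n-F_*\le D^2/(2A_n)$. By (8) with $u=p_n$, and since $\mu\ge\alpha_n$,

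$$F(\bar x_n)-F_*\le F(p_n)-F_*+\frac{\pi_n^2}{2\alpha_n}\le\frac\mu{\alpha_n}(h_n-F_*).$$

This proves the first bound.

For the second, fix $n$. For $0\le t\le n$ define

$$T_t=\sum_{k=t}^n\alpha_k,\qquad Q_t=\sum_{k=t}^n\alpha_k(h_k-h_{n+1})\ge0.$$

Inequality (16) with $s=n+1$ says that $h_t-h_{n+1}\ge2Q_t/(T_t+\mu)$. Hence, for $t<n$,

$$Q_{t+1}=Q_t-\alpha_t(h_t-h_{n+1})\le\Big(1-\frac{2\alpha_t}{T_t+\mu}\Big)Q_t\le\Big(\frac{T_{t+1}+\mu}{T_t+\mu}\Big)^2Q_t.$$

We iterate this inequality and use (15), the bound $Q_0\le D^2/2$ from (18), and $\alpha_n\le\mu/2$:

$$\frac{c\,\alpha_n}{2\mu}\,r_n^2\le Q_n\le\Big(\frac{\alpha_n+\mu}{A_n+\mu}\Big)^2Q_0\le\frac{9\mu^2D^2}{8A_n^2}.$$

Since $\mu/\alpha_n=\kappa_n/c$, it follows that

$$\frac{r_n}{\alpha_n}\le\frac{3\kappa_n^{3/2}D}{2c^2A_n}=\frac{6\kappa_n^{3/2}D}{(1-\rho^2)^2A_n}.$$

Together with (9), this gives the second bound.

Under (4), apply (17) to the iteration started at $x_{\lfloor n/2\rfloor}$. The sum of the steplengths is then at least $n\alpha_{\min}/2$, and $\kappa_n\le\alpha_{\max}/\alpha_{\min}$. The distance $D$ is replaced by $\operatorname{dist}(x_{\lfloor n/2\rfloor},S)$, which tends to zero by Theorem 1. □

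**Remark 1.** Theorems 1 and 3 use only (8) and the norm bound in (9), so they extend to the hybrid proximal extragradient method [19] for convex minimization. There $x_{n+1}=x_n-\alpha_nv_n$, where $v_n$ is an $\epsilon_n$-subgradient of $F$ at $\bar x_n$ and

$$\|x_{n+1}-\bar x_n\|^2+2\alpha_n\epsilon_n\le\rho^2r_n^2.$$

The norm bound is immediate, and (8) follows by expanding $\alpha_n(F(\bar x_n)-F(u))\le\langle x_n-x_{n+1},\bar x_n-u\rangle+\alpha_n\epsilon_n$. Similarly, Lemma 3 with $\sigma=0$ and $y_n=z_n=\operatorname{prox}_{\alpha_nF}(x_n)$ shows that Rockafellar's proximal point method with summable errors [20], applied to $F$, has finite length.

### 3.3. Backtracking

In practice the test is enforced by a search. Fix $\tau\in(0,1)$ and $a_0>0$. At iteration $n\ge1$ choose any trial value $a_n\ge\min\{\alpha_{n-1},a_0\}$. For each $n\ge0$, let $\alpha_n$ be the first of $a_n,\tau a_n,\tau^2a_n,\dots$ that satisfies (3). This includes restarting from $a_0$, as well as the choice $a_n=\alpha_{n-1}$ made in [1]. The treatment of rejected steps below is classical (see [21]).

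**Corollary 1.** *For every problem (1), each search terminates, and the iterates converge to a minimizer with length at most $2K(N,\rho)D$. If $\nabla f$ is locally Lipschitz continuous and $\{a_n\}$ is bounded, the $o(1/n)$ rates of Theorem 3 hold.*

*Proof.* Suppose that steplengths $\lambda_j\to0$ are rejected at points $w_j\to w$. With $\bar w_j=\operatorname{prox}_{\lambda_jg}(w_j-\lambda_j\nabla f(w_j))$, this means

$$\rho\|w_j-\bar w_j\|<\lambda_j\|\nabla f(w_j)-\nabla f(\bar w_j)\|. \tag{19}$$

For $\hat x\in S$, non-expansiveness gives $\|\bar w_j-\hat x\|\le\|w_j-\hat x\|+\lambda_j\|\nabla f(w_j)-\nabla f(\hat x)\|$, so $\{\bar w_j\}$ is bounded. Then (19) shows first that $\bar w_j\to w$, and next that $(w_j-\bar w_j)/\lambda_j\to0$. The subgradients at $\bar w_j$ formed as in (9) therefore tend to zero, and $w\in S$. Inequality (19) also shows that $\nabla f$ is not Lipschitz continuous near $w$.

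An infinite search could thus occur only at a point of $S$, where every steplength is accepted. So each search terminates, and Theorem 1 gives convergence and the length bound.

If $\inf_n\alpha_n>0$, the limit is in $S$ by Theorem 1. Otherwise there is a subsequence along which $\alpha_n\to0$ and $\alpha_n<\min\{\alpha_{n-1},a_0\}$. Along it $\alpha_n/\tau$ was rejected, so the limit is in $S$ by the first paragraph. This second case is impossible for a locally Lipschitz gradient, and then (4) holds if $\{a_n\}$ is bounded. □

## 4. Examples

The examples in this section show what cannot be added to the conclusions or removed from the hypotheses. Coordinates are denoted by $\xi_i$.

### 4.1. The conclusions

**Example 1 (no descent).** Let $N=2$, $g=0$, $x_0=(1,1)$, $\alpha_0=\alpha=\rho/2$ and

$$f(\xi)=\tfrac12\xi_1^2+\xi_2^2+\lambda(2\xi_1-\xi_2-1)^2,\qquad\lambda>0.$$

The last term and its gradient vanish at $x_0$ and at $\bar x_0=(1-\alpha,1-2\alpha)$, so (3) holds for every $\lambda$. However, $x_1=(1-\alpha+\alpha^2,\,1-2\alpha+4\alpha^2)$ has $f(x_1)\ge4\lambda\alpha^4$, whereas $f(x_0)=3/2$. This is why Theorem 3 is stated at the points $\bar x_n$.

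**Example 2 (the order in (17) is exact).** Fix $n$ and take $N=1$, $f=0$, a constant steplength, $x_0=D>0$ and $g(\xi)=D|\xi|/(2A_n)$. Then $\bar x_n=D/2$, so that $F(\bar x_n)-F_*=D^2/(4A_n)$ and $|v_n|=D/(2A_n)$.

**Example 3 (the length bound must depend on $N$).** Take $f=0$, $g(\xi)=\sum_{i=1}^N2^{-i}|\xi_i|$, $\alpha_n=1$ and $x_0=(1,\dots,1)$. The $i$-th coordinate falls from $1/2$ to $0$ between the iterations $2^{i-1}$ and $2^i$. The length is therefore at least $N/2=\frac12\sqrt N\,D$. Related lower bounds for gradient descent are given in [10].

### 4.2. The hypotheses

The condition $\sum_n\alpha_n=\infty$ cannot be dropped from the last assertion of Theorem 1. For $f(\xi)=\xi^2/2$, $g=0$ and $\alpha_n\le\rho$ one has $x_{n+1}=(1-\alpha_n+\alpha_n^2)x_n$. The limit is non-zero if $x_0\ne0$ and the steplengths are summable.

The range $\rho<1$ is also exact, even if we only ask for the existence of a limit.

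**Proposition 2.** *There are a convex $C^1$ function $f$ on $\mathbb R^2$ with a unique minimizer, and a sequence generated by (2) with $g=0$ and $\alpha_n\in[1,2]$, such that*

$$\alpha_n\|\nabla f(x_n)-\nabla f(\bar x_n)\|<\|x_n-\bar x_n\|\quad\text{for all }n,$$

*and every point of the unit circle is a limit point of $\{x_n\}$.*

*Proof.* We index the sequence by $n\ge n_0$, with $n_0$ large. Define

$$x_n=\Big(1+\frac1n\Big)(\cos\ln n,\ \sin\ln n),\qquad\alpha_n=\|x_n\|^{2/3},$$

$$w_n=x_{n+1}-x_n,\qquad y_n=-\frac{\|w_n\|^2}{\alpha_n^3}\,w_n.$$

The points $x_n$ accumulate on the whole unit circle, and $\|y_n\|=O(n^{-3})$. The function $f_0(x)=\frac34\|x\|^{4/3}$ satisfies $\alpha_n\nabla f_0(x_n)=x_n$ and $\alpha_n\nabla f_0(y_n)=-w_n$.

Let $\chi$ be a smooth function supported in the unit disc and equal to $1$ near the origin. Put

$$f(x)=f_0(x)-\sum_{n\ge n_0}\frac1{\alpha_n}\langle y_n,x-x_n\rangle\,\chi\big(8n^2(x-x_n)\big).$$

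Since $\|x_n\|-\|x_{n+1}\|\ge1/(2n^2)$, the terms of the series have disjoint supports, contained in the annulus $1<\|x\|<3$. The $n$-th term and its derivatives of orders one and two are $O(1/n)$. The sum is therefore a $C^2$ function with Hessian of norm $O(1/n_0)$.

On the annulus, the eigenvalues of $\nabla^2f_0$ are at least $1/9$. For large $n_0$, the Hessian of $f$ is thus positive definite away from the origin, while $f=f_0$ on the unit disc. So $f$ is convex and $C^1$, with unique minimizer $0$.

For large $n_0$ we also have $\|y_n\|<1$. Hence $\alpha_n\nabla f(x_n)=x_n-y_n$ and $\alpha_n\nabla f(y_n)=-w_n$, which is (2) with $\bar x_n=y_n$. Finally, if $n_0$ is so large that $2\|y_n\|<1/(2n^2)$ for all $n\ge n_0$, then

$$\alpha_n\|\nabla f(x_n)-\nabla f(y_n)\|=\|x_{n+1}-y_n\|\le\|x_{n+1}\|+\|y_n\|<\|x_n\|-\|y_n\|\le\|x_n-y_n\|.\qquad\square$$

## 5. Conclusions

Khobotov's test by itself bounds the length of the proximal extragradient trajectory, uniformly over all convex problems (1) and all steplengths. This holds in the exact range $\rho<1$ and survives summable errors in the sense of (13). For convergence to a minimizer, the bounds (4) can be replaced by $\sum_n\alpha_n=\infty$ or by a backtracking search. When (4) does hold, both the objective error and the subgradient norm at the last iterate are $o(1/n)$.

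The constant $K(N,\rho)$ is large and we have not tried to optimize it. Example 3 shows that it must grow with $N$, but we do not know its true order of growth.

## Appendix A. Proof of Proposition 1

The proof is an induction on the number of directions in which the motion is controlled by the tolerances. On a short piece of the sequence, the distance to a far pivot is an almost linear and almost monotone coordinate, and it supplies one more such direction. Distance functions serve as coordinates in a similar way in the theory of strainers [22], and an induction on the dimension was used for self-contracted curves in [23].

Throughout, $x_0,\dots,x_m$ is $(\sigma,\varepsilon)$-contracted. This property is preserved if we keep only a range of consecutive terms or enlarge the tolerances. We set

$$\gamma=1-\sigma,\qquad M=\frac{12}\gamma,\qquad\eta_k=\frac12\Big(\frac\gamma{18}\Big)^{N-k}\quad(0\le k\le N),$$

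and we write $\Lambda(t,s)=\sum_{i=t}^{s-1}\|x_{i+1}-x_i\|$.

**Lemma 5.** *Let $q$ be a pivot for $(t,s)$, and put $\ell=\|x_s-x_t\|$, $R=\|x_t-q\|$ and $E=E(t,s)$.*

*(i) For $t\le i\le s$ one has $\|x_i-x_t\|\le\frac3\gamma(\ell+E)$.*

*(ii) If $ME<\ell$, then $R\ge\ell/3$, and the unit vector $\nu=(q-x_t)/R$ satisfies $\langle x_s-x_t,\nu\rangle\ge\gamma\ell/4$.*

*Proof.* By (6), $R\le\ell+\sigma R+E$, so $R\le(\ell+E)/\gamma$. By (5), $\|x_i-x_t\|\le2R+E$. This proves (i).

In case (ii), $E\le\gamma\ell/12$. Taking $i=s$ above gives $R\ge(\ell-E)/2\ge\ell/3$. Using (6) again,

$$\langle x_s-x_t,\nu\rangle=R+\langle x_s-q,\nu\rangle\ge\gamma R-E\ge\gamma\ell/4.\qquad\square$$

We call the sequence *$k$-flat*, with respect to $\varepsilon$, if there is a $k$-dimensional subspace $U$ whose orthogonal projector satisfies

$$\|P_U(x_s-x_t)\|\le\eta_k\|x_s-x_t\|+E(t,s)\qquad\text{for all }t<s. \tag{A.1}$$

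The scale at which a new direction can be found is measured by

$$d(t)=\max_{t\le s\le m}\big\{\|x_s-x_t\|-ME(t,s)\big\}\ge0.$$

**Lemma 6.** *Let the sequence be $k$-flat with $k<N$. Suppose that $t\le t'\le m$, that $d(t)>0$, and that $\|x_i-x_t\|\le\eta_kd(t)/6$ for $t\le i\le t'$. Then $x_t,\dots,x_{t'}$ is $(k+1)$-flat with respect to tolerances $\varepsilon_i'\ge\varepsilon_i$ that satisfy*

$$\sum_{i=t}^{t'-1}\varepsilon_i'\le\frac9\gamma\big(\|x_{t'}-x_t\|+3E(t,t')\big).$$

*Proof.* Let $s$ attain the maximum defining $d(t)$, and put $\ell=\|x_s-x_t\|$. Then $ME(t,s)<\ell$. Also $\ell\ge d(t)$, which forces $s>t'$. Take $q$, $R$ and $\nu$ as in Lemma 5(ii), and let $w=(x_s-x_t)/\ell$.

By (A.1), $\|P_Uw\|\le\eta_k+\gamma/12\le\gamma/8$. Hence $\nu^\perp=\nu-P_U\nu$ satisfies

$$\|\nu^\perp\|\ge\langle w,\nu^\perp\rangle=\langle w,\nu\rangle-\langle P_Uw,\nu\rangle\ge\gamma/8.$$

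So $U'=U+\mathbb R\nu$ has dimension $k+1$, and for every $z\in\mathbb R^N$

$$\|P_{U'}z\|\le\|P_Uz\|+\frac{|\langle z,\nu^\perp\rangle|}{\|\nu^\perp\|}\le\frac9\gamma\big(\|P_Uz\|+|\langle z,\nu\rangle|\big). \tag{A.2}$$

Let $\varphi(x)=\|x-q\|$. Since $d(t)\le\ell\le3R$, the points $x_t,\dots,x_{t'}$ lie in the ball with centre $x_t$ and radius $\eta_kR/2$. On this ball $\varphi$ is differentiable, and

$$\|\nabla\varphi(x)+\nu\|=\Big\|\frac{x-q}{\|x-q\|}-\frac{x_t-q}R\Big\|\le\frac{2\|x-x_t\|}R\le\eta_k.$$

Thus $\varphi+\langle\cdot,\nu\rangle$ is $\eta_k$-Lipschitz on the ball. For $t\le i<j\le t'$ this gives

$$|\langle x_j-x_i,\nu\rangle|\le\eta_k\|x_j-x_i\|+\sum_{l=i}^{j-1}|\varphi(x_l)-\varphi(x_{l+1})|. \tag{A.3}$$

Define

$$\varepsilon_l'=\frac9\gamma\big(\varepsilon_l+|\varphi(x_l)-\varphi(x_{l+1})|\big).$$

Since $\eta_{k+1}=18\eta_k/\gamma$, inequalities (A.1)–(A.3) show that $x_t,\dots,x_{t'}$ is $(k+1)$-flat with respect to $\varepsilon'$, with subspace $U'$.

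By (5), $\varphi(x_l)-\varphi(x_{l+1})\ge-\varepsilon_l$, and therefore

$$|\varphi(x_l)-\varphi(x_{l+1})|\le\varphi(x_l)-\varphi(x_{l+1})+2\varepsilon_l.$$

Summing over $l$ and using $\varphi(x_t)-\varphi(x_{t'})\le\|x_{t'}-x_t\|$ gives the bound on $\sum\varepsilon_l'$. □

*Proof of Proposition 1.* Let $C_k=2(18/\gamma)^{12N^2(N-k)}$. We prove, by downward induction on $k$, that every $(\sigma,\varepsilon)$-contracted $k$-flat sequence satisfies

$$\Lambda(0,m)\le C_kW,\qquad W=\|x_m-x_0\|+E(0,m). \tag{A.4}$$

This suffices, because every sequence is $0$-flat and $C_0=K(N,\sigma)$.

For $k=N$, (A.1) gives $\|x_{i+1}-x_i\|\le2\varepsilon_i$, so (A.4) holds. Now let $k<N$ and assume (A.4) for $k+1$. For any pair $t\le t'$ as in Lemma 6, the induction hypothesis with the tolerances $\varepsilon'$ yields

$$\Lambda(t,t')\le\frac{27}\gamma C_{k+1}\big(\|x_{t'}-x_t\|+E(t,t')\big). \tag{A.5}$$

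It remains to cut the sequence into such pieces. Set $\beta=\gamma\eta_k/72$, so that $M\beta\le1$.

*(i) Division into blocks.* For $t\le s$ we have

$$\|x_s-x_t\|\le d(t)+ME(t,s),\qquad d(s)\le2d(t)+2ME(t,s). \tag{A.6}$$

The first inequality holds by the definition of $d(t)$. The second follows from it, since for $j\ge s$

$$\|x_j-x_s\|\le\|x_j-x_t\|+\|x_s-x_t\|\le2d(t)+2ME(t,s)+ME(s,j).$$

Let $t_0=0$. If $t_j<m$, let $t_{j+1}$ be the first index $s>t_j$ such that

$$d(s)\le\tfrac12d(t_j)\qquad\text{or}\qquad E(t_j,s)\ge\beta\,d(t_j).$$

This index exists because $d(m)=0$. In both cases, using (A.6) in the second,

$$d(t_{j+1})\le\tfrac12d(t_j)+\frac4\beta E(t_j,t_{j+1}).$$

By Lemma 5(i), $d(0)\le3W/\gamma$. Summing over $j$, we obtain

$$\sum_jd(t_j)\le2d(0)+\frac8\beta E(0,m)\le\frac9\beta W. \tag{A.7}$$

*(ii) Length of one block.* Let $a=t_j$, $b=t_{j+1}$ and $\bar d=d(a)$. We claim that

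$$\Lambda(a,b)\le\frac{31}\gamma\Big(\frac5\beta\Big)^NC_{k+1}\,\bar d+ME(a,b). \tag{A.8}$$

If $\bar d=0$, then $b=a+1$ and the claim follows from (A.6). Let $\bar d>0$. For $a\le i<b$, the choice of $b$ and (A.6) give

$$d(i)>\bar d/2,\qquad E(a,i)<\beta\bar d,\qquad\|x_i-x_a\|\le2\bar d. \tag{A.9}$$

Put $r=\eta_k\bar d/12=6\beta\bar d/\gamma$ and $i_1=a$. Given $i_l$, let $i_{l+1}$ be the first index $i$ with $i_l<i<b$ and $\|x_i-x_{i_l}\|>r$. When there is no such index, stop and set $J=l$ and $i_{J+1}=b$.

For $l<l'\le J$, Lemma 5(i) applied to the pair $(i_l,i_{l'})$ gives

$$\frac{6\beta\bar d}\gamma<\|x_{i_{l+1}}-x_{i_l}\|\le\frac3\gamma\big(\|x_{i_{l'}}-x_{i_l}\|+\beta\bar d\big).$$

So the points $x_{i_1},\dots,x_{i_J}$ are more than $\beta\bar d$ apart. They lie in a ball of radius $2\bar d$, and a comparison of volumes gives $J\le(1+4/\beta)^N\le(5/\beta)^N$.

By (A.9), $r\le\eta_kd(i_l)/6$ for $l\le J$. Hence (A.5) applies to each pair $(i_l,i_{l+1}-1)$:

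$$\Lambda(i_l,i_{l+1}-1)\le\frac{27}\gamma C_{k+1}(r+\beta\bar d)\le\frac{27}\gamma C_{k+1}\bar d.$$

The remaining steps go from $i_{l+1}-1$ to $i_{l+1}$. For $l<J$ each has length at most $4\bar d$, by (A.9). The last one has length at most $3\bar d+ME(a,b)$, by (A.6) and (A.9). Adding these contributions proves (A.8).

*(iii) Summation.* From (A.7) and (A.8),

$$\Lambda(0,m)\le\Big[\frac{279}{\gamma\beta}\Big(\frac5\beta\Big)^NC_{k+1}+M\Big]W\le\frac{291}{\gamma\beta}\Big(\frac5\beta\Big)^NC_{k+1}W\le\Big(\frac5\beta\Big)^{N+2}C_{k+1}W,$$

where the last step uses $\beta\le\gamma/72$. Finally,

$$\frac5\beta=\frac{720}\gamma\Big(\frac{18}\gamma\Big)^{N-k}\le\Big(\frac{18}\gamma\Big)^{N+3},$$

and $(N+2)(N+3)\le12N^2$. Thus $(5/\beta)^{N+2}C_{k+1}\le C_k$, which proves (A.4). □

## References

[1] F. Porta, I. Loris, On some steplength approaches for proximal algorithms, Appl. Math. Comput. 253 (2015) 345–362.

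[2] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12 (1976) 747–756.

[3] E. N. Khobotov, Modification of the extragradient method for solving variational inequalities and certain optimization problems, USSR Comput. Math. Math. Phys. 27 (1987) 120–127.

[4] T. P. Nguyen, E. Pauwels, E. Richard, B. W. Suter, Extragradient method in optimization: convergence and complexity, J. Optim. Theory Appl. 176 (2018) 137–162.

[5] Y. Cai, A. Oikonomou, W. Zheng, Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities, arXiv:2204.09228, 2022.

[6] M. Upadhyaya, P. Latafat, P. Giselsson, A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions, arXiv:2502.00119, 2025.

[7] L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662, 2026.

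[8] R. D. C. Monteiro, B. F. Svaiter, Convergence rate of inexact proximal point methods with relative error criteria for convex optimization, Optimization Online, 2010.

[9] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015) 1211–1239.

[10] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089, 2019.

[11] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201, 2020.

[12] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227.

[13] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, J. Optim. Theory Appl. 182 (2019) 81–109.

[14] E. Durand-Cartagena, J. T. Tyson, Metric spaces with small rough angles and the rectifiability of rough self-contracting curves, arXiv:2504.03362, 2025.

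[15] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, 2017.

[16] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

[17] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (2019) 207–239.

[18] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[19] M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

[20] R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976) 877–898.

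[21] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[22] Yu. Burago, M. Gromov, G. Perelman, A. D. Alexandrov spaces with curvature bounded below, Russian Math. Surveys 47 (1992) 1–58.

[23] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, J. London Math. Soc. 96 (2017) 455–481.
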